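# A Short Analysis of Sampled Greedy Selection for $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection for $k$-center clustering can be accelerated by searching only a random sample in each round. Chen, Liu, Yao and Ding [UAI 2022] proved that, with $\frac{k}{\epsilon}\log\frac{k}{\eta}$ samples per round, the selected centers cover all but an $\epsilon$ fraction of the input within twice the optimal radius, with probability at least $1-\eta$. We give a self-contained proof of a few lines, made of one pigeonhole step and one union bound. It needs only $\frac{1}{\epsilon}\log\frac{k}{\eta}$ samples per round, so it also saves a factor $k$ in runtime. The same argument shortens the analysis when $k$ is unknown. Finally, we show that the companion guarantee for convex hull approximation does not hold as stated.

## 1 INTRODUCTION

Farthest point selection is a standard way to summarize a large data set. Starting from any point, the algorithm of Gonzalez [1985] keeps adding the input point farthest from those already chosen. The first $k$ points form a 2-approximation for $k$-center clustering, but each of them costs a pass over the data.

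Chen et al. [2022] replace each pass by a uniform sample whose size does not depend on the input size $n$. Their main theorem (their Theorem 1) says that the factor 2 survives if $\epsilon n$ points may stay uncovered. Their proof measures how much each sampled choice falls short of the true farthest point, and adds up these losses over the rounds. This suggests a question:

*Can sampled greedy selection be analyzed without accounting for a loss in every round?*

### 1.1 RELATED WORK

**$k$-center clustering.** The pigeonhole argument on $k+1$ points is due to Gonzalez [1985], and reasoning at a fixed distance threshold goes back to Hochbaum and Shmoys [1985]. Ding et al. [2019] study a different randomized greedy algorithm, for clustering with outliers. Their analysis tracks both the current set of farthest points and the number of optimal clusters hit so far.

**Testing by fresh samples.** The closest earlier argument is the analysis of the clustering tester for general metrics by Alon et al. [2003]. That tester is given a distance threshold. It repeatedly samples in search of a point beyond the threshold from all its current representatives, and stops when a search fails. A fresh sample is unlikely to miss a large set of such points. The same principle underlies the simulation of equivalence queries by random examples [Angluin, 1988]. Our probability estimate is taken from these works.

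### 1.2 OUR CONTRIBUTIONS

The tools above are classical, and our contribution is the observation that they already suffice. If the farthest point of a sample is covered, then the whole sample is covered. So greedy selection carries out the search of Alon et al. at every threshold at once, including the unknown threshold of twice the optimal radius.

**Comparison with the proof of Chen et al. [2022].** To our knowledge, theirs is the only published proof of the theorem. It has four steps.

1. Each sample is shown to hit the $\epsilon n/k$ currently farthest points.
2. An exceptional set is defined for each round, and the union of these sets is discarded.
3. A separate lemma bounds the distance from each remaining point to the centers by the smallest distance between two centers.
4. Two cases are treated, according to how the centers fall into the optimal clusters.

We work directly with the uncovered points, and need no ranking by distance, exceptional sets, auxiliary lemma or case distinction. The uncovered sets are nested, so their sizes never have to be added. Hence there is no need to divide $\epsilon$ among the rounds, which is why the factor $k$ disappears.

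**The other two theorems of Chen et al. [2022].** Their Theorem 2, for unknown $k$, follows from the same argument and one use of Chebyshev's inequality. Their Theorem 3 concerns convex hulls, and we give a counterexample to it.

## 2 PRELIMINARIES

Let $P\subset\mathbb{R}^d$ consist of $n$ points. We write $\mathbb{B}(c,r)$ for the closed ball with center $c$ and radius $r$, and $\mathtt{dist}(p,C)=\min_{c\in C}\|p-c\|$.

**Definition 1 ($k$-center clustering).** The optimal radius $r_{\mathrm{opt}}$ is the least $r$ such that $k$ balls of radius $r$ cover $P$. We fix one such cover and call its members the *optimal balls*.

**Remark 1.** Logarithms are natural, sample sizes are rounded up, and a sample consists of independent uniform draws. The bounds of Section 3 remain valid with base-2 logarithms, or if each sample is drawn without replacement.

**Organization.** Section 3.1 contains the entire proof of the main theorem. Section 3.2 treats unknown $k$, and Section 4 treats convex hulls.

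## 3 $k$-CENTER CLUSTERING

### 3.1 THE SHORT PROOF

We state the algorithm of Chen et al. with the sample size $m$ as a parameter. Their choice is $m=\frac{k}{\epsilon}\log\frac{k}{\eta}$.

---

**Algorithm 1** SAMPLED GREEDY SELECTION [Chen et al., 2022]

1. Take any $c_1\in P$. Throughout, $C_i$ denotes $\{c_1,\dots,c_i\}$.
2. In round $i=1,\dots,k-1$, draw a fresh sample $Q_i$ of $m$ points from $P$, and let $c_{i+1}$ be a point of $Q_i$ farthest from $C_i$.
3. Output $C_k$.

---

**Theorem 1.** *Let $\epsilon,\eta\in(0,1)$ and $m\ge\frac1\epsilon\log\frac k\eta$. With probability at least $1-\eta$, the balls $\mathbb{B}(c_i,2r_{\mathrm{opt}})$, $1\le i\le k$, together cover at least $(1-\epsilon)n$ points of $P$.*

*Proof.* Let $U_i=\{p\in P\mid \mathtt{dist}(p,C_i)>2r_{\mathrm{opt}}\}$, so that $U_1\supseteq\dots\supseteq U_k$.

Suppose $|U_k|>\epsilon n$, and pick any $c_{k+1}\in U_k$. Two of $c_1,\dots,c_{k+1}$ lie in the same optimal ball. If $c_{i+1}$ is the later of the two, then $c_{i+1}\notin U_i$, and in particular $i<k$. Since $c_{i+1}$ is a point of $Q_i$ farthest from $C_i$, we get

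$$Q_i\cap U_i=\emptyset\quad\text{and}\quad |U_i|>\epsilon n. \tag{1}$$

For each fixed $i$, the set $U_i$ is determined before $Q_i$ is drawn, so (1) has probability at most $(1-\epsilon)^m$. Therefore

$$\Pr\big[|U_k|>\epsilon n\big]\le (k-1)(1-\epsilon)^m\le ke^{-\epsilon m}\le\eta. \qquad\square$$

Taking $m=\frac k\epsilon\log\frac k\eta$ gives Theorem 1 of Chen et al. For that sample size we may even replace $\epsilon$ by $\epsilon/k$, so with probability at least $1-\eta$ their algorithm leaves at most $\epsilon n/k$ points uncovered.

**Time complexity.** A round evaluates at most $km$ distances. With $m=\frac1\epsilon\log\frac k\eta$, the total time is $O(\frac{k^2}{\epsilon}d\log\frac k\eta)$, compared with the original $O(\frac{k^3}{\epsilon}d\log\frac k\eta)$.

The only geometric fact in the proof is the triangle inequality, and the sampling distribution plays no special role. The following form contains Corollary 1 of Chen et al.

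**Corollary 1.** *Let $\mu$ be a Borel probability measure on a subset $\Omega$ of a separable metric space, and suppose that $k$ balls of radius $r/2$ cover $\Omega$. Run Algorithm 1 on $\Omega$, with a prescribed number $m_i$ of independent draws from $\mu$ in round $i$. Then*

$$\Pr\Big[\mu\{p\in\Omega\mid\mathtt{dist}(p,C_k)>r\}>\epsilon\Big]\le\sum_{i=1}^{k-1}(1-\epsilon)^{m_i}.$$

*Proof.* In the proof above, use the given balls as the optimal balls, and replace $P$, $2r_{\mathrm{opt}}$, $|U_i|/n$ and $m$ by $\Omega$, $r$, $\mu(U_i)$ and $m_i$. $\square$

### 3.2 WHEN $k$ IS UNKNOWN

Now the input specifies a radius $r_0>0$. Suppose that $\tilde k$ balls of radius $r_0/2$ cover $P$, where $\tilde k$ is not known to the algorithm. Chen et al. let the samples grow in phases and add a stopping test.

---

**Algorithm 2** SAMPLED GREEDY SELECTION WITH A STOPPING TEST [Chen et al., 2022]

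Fix an integer $k_0\ge1$ and $\epsilon,\eta\in(0,1)$, and take any $c_1\in P$. In phase $t=0,1,2,\dots$, put $\eta_t=\eta/(4^tk_0)$ and do the following.

1. Draw a sample $S_t$ of size $\frac{12}{\eta_t\epsilon}\log\frac2{\eta_t}$.
2. Perform $2^tk_0$ further rounds of Algorithm 1, each with sample size $\frac{2\cdot4^tk_0}{\epsilon}\log\frac1{\eta_t}$. After each round, compute the fraction $\tau$ of $S_t$ at distance more than $r_0$ from the current centers. If $\tau\le\frac32\epsilon$, stop and output these centers.

---

If $\tilde k=1$, then $c_1$ alone covers $P$ within $r_0$, and the first test stops the algorithm. So assume $\tilde k\ge2$.

**Theorem 2.** *With probability at least $1-4\eta$, Algorithm 2 outputs at most $\tilde k$ centers, and at least $(1-3\epsilon)n$ points of $P$ are within distance $r_0$ of them.*

*Proof.* For the analysis, let the rounds continue forever regardless of the tests. The centers are then independent of the samples $S_t$. Let $u_i$ be the fraction of $P$ at distance more than $r_0$ from $C_i$.

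The sum of $\eta_t$ over all rounds is $\sum_{t\ge0}2^tk_0\eta_t=2\eta$. A round $i$ in phase $t$ has $(1-\epsilon)^{|Q_i|}\le\eta_t$, so Corollary 1 gives $\Pr[u_{\tilde k}>\epsilon]\le2\eta$.

Call the test of $C_i$ *wrong* if it says to continue although $u_i\le\epsilon$, or to stop although $u_i>3\epsilon$. Either mistake forces $|\tau-u_i|\ge v/2$, where $v=\max\{u_i,\epsilon\}$. Given the centers, a test in phase t has $\mathbb{E}[\tau]=u_i$ and $\mathrm{Var}[\tau]\le v/|S_t|$. By Chebyshev's inequality, it is wrong with probability at most

$$\frac{4}{v|S_t|}\le\frac{4}{\epsilon|S_t|}\le\eta_t .$$

So with probability at least $1-4\eta$, we have $u_{\tilde k}\le\epsilon$ and no test is wrong. The algorithm then stops no later than the test of $C_{\tilde k}$, and its output $C_i$ has $u_i\le3\epsilon$. $\square$

## 4 CONVEX HULL APPROXIMATION

Let $P$ lie in the unit ball, let $\delta,\xi\in(0,1)$, and put $r_0=8\delta^{1/3}+\delta$. Let $k_{\mathrm{opt}}$ be the smallest size of a subset of $P$ whose convex hull is within $\delta$ of every point of $P$. Blum et al. [2019] showed that repeatedly adding the point of $P$ farthest from the current hull reaches error $r_0$ with $\tilde k=O(k_{\mathrm{opt}}/\delta^{2/3})$ points, where the implied constant is absolute.

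Algorithm 3 of Chen et al. is Algorithm 2 with distances measured to the convex hull of the selected points, up to a factor $1+\xi$. Their Theorem 3 asserts that, with probability at least $1-4\eta$, it returns at most $\tilde k$ points whose hull is within $(1+\xi)r_0$ of at least $(1-3\epsilon)n$ input points. The obstacle is that exact greedy selection can use rare extreme points that the samples never contain.

**Proposition 1.** *Fix $\delta=10^{-6}$, $\epsilon=\eta=\frac1{10}$, and any $\xi\in(0,1)$ and $k_0\ge 1$. For every integer $A\ge1$, there are an instance $P$ and a starting point with the following property. With probability at least $\frac12$, fewer than $n/2$ points of $P$ are within $(1+\xi)r_0$ of the hull of the points selected up to round $Ak_{\mathrm{opt}}$.*

*Proof.* Let $P$ consist of the standard basis vectors $e_1,\dots,e_d$ and, for each pair $a<b$, a group $G_{ab}$ of $N$ distinct points $\lambda e_a+(1-\lambda)e_b$ with $\lambda\in[\frac13,\frac23]$. Then $k_{\mathrm{opt}}\le d$ and $n=d+N\binom d2$. Choose $d$ with $(A+1)d+1<\frac12\binom d2$, and start at a point of some group.

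The number of draws in the first $Ad$ rounds is bounded independently of $N$. Hence, for large $N$, with probability at least $\frac12$ no basis vector is drawn in these rounds. Assume this event.

The linear function $x_a+x_b$ equals $1$ on $G_{ab}$ and is at most $\frac23$ on every other group. So if no point of $G_{ab}$ has been selected, each of its points is at distance at least $\frac1{3\sqrt2}>2r_0>(1+\xi)r_0$ from the hull. At most $Ad+1$ groups contain a selected point. Therefore at most $d+(Ad+1)N<n/2$ points are covered. $\square$

Since $\delta$ is fixed, the bound of Blum et al. gives a constant $A$ with $\tilde k\le Ak_{\mathrm{opt}}$ on all instances. The asserted guarantee would then cover $0.7n$ points within $Ak_{\mathrm{opt}}$ rounds with probability at least $0.6$, contradicting Proposition 1.

## 5 CONCLUSION

Sampled greedy selection for $k$-center clustering can fail only if some sample misses a large uncovered set entirely. This fact proves the main theorem of Chen et al. with $k$ times fewer samples, and it extends to unknown $k$. For convex hulls, a natural next question is which assumptions on the mass near the extreme points would restore a comparable guarantee.

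## References

Noga Alon, Seannie Dar, Michal Parnas, and Dana Ron. Testing of clustering. *SIAM Journal on Discrete Mathematics*, 16(3):393–417, 2003.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Avrim Blum, Sariel Har-Peled, and Benjamin Raichel. Sparse approximation via generating point sets. *ACM Transactions on Algorithms*, 15(3):32, 2019. The bound quoted is Theorem 4.6 of arXiv:1507.02574.

Qi Chen, Kai Liu, Ruilong Yao, and Hu Ding. Sublinear time algorithms for greedy selection in high dimensions. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 180:346–356, 2022.

Hu Ding, Haikuo Yu, and Zixiu Wang. Greedy strategy works for $k$-center clustering with outliers and coreset construction. In *European Symposium on Algorithms*, 2019. arXiv:1901.08219.

Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

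Dorit S. Hochbaum and David B. Shmoys. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.
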